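\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\bint}[1]{\boldsymbol{#1}}
\newcommand{\lb}[1]{\underline{#1}}
\newcommand{\ub}[1]{\overline{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Opt}{\mathcal{O}}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Interval Linear Programming under Extended Transformations: Equivalence of the Standard Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interval linear program is a family of linear programs whose coefficients vary independently in prescribed intervals. The textbook conversions between the three standard forms duplicate coefficients and thereby alter the family. Garajov\'a, Hlad\'ik and Rada proved that these conversions still preserve the optimal solutions and the finite optimal values if the constraint matrix is fixed, and that they can fail to do so otherwise.

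We remove the assumption on the matrix by using different conversions. A program in any standard form, with arbitrary interval data, can be rewritten in either of the other two so that the optimal solutions and their values are preserved exactly. The size grows by a constant factor. The result extends to all mixed forms in which no equation has an uncertain coefficient at a free variable. We prove that a single coefficient of this kind can rule out every such reformulation, of any size. If one division is allowed when reading off the solution, even this restriction can be dropped.
\end{abstract}

\emph{Keywords.} Interval linear programming; Dependency problem; Optimal set; Optimal values; Extended formulations

\section{Introduction}\label{sec:intro}

The data of a linear optimization model are often known only up to lower and upper bounds. Interval linear programming studies all linear programs compatible with such bounds at once. Typical questions concern the feasible solutions \cite{OP,RohnA}, the optimal solutions \cite{GH,RHG}, the range of optimal values \cite{RohnB,H09} and the worst finite optimal value \cite{H18}. The monograph \cite{H25} gives a recent account of the field.

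These questions are usually treated separately for three forms of programs: equations with non-negative variables, inequalities with free variables, and inequalities with non-negative variables. The reason is the \emph{dependency problem}. Splitting an equation or a free variable produces two copies of an interval, the copies vary independently, and new linear programs enter the family. Splitting an equation does not affect the feasible set \cite{Li}; further transformations of interval systems are studied in \cite{H17}.

For optimality, the strongest result known to us is due to Garajov\'a, Hlad\'ik and Rada \cite[Theorems 2, 3, 8 and 9]{GHR}. They proved that both splittings preserve the optimal set and the set of finite optimal values, provided that intervals occur only in the objective and on the right-hand side. They also showed that both splittings fail for interval matrices. Accordingly, the forms are regarded as inequivalent in general; see, e.g., \cite[Remark 2]{RHG} and \cite[Section 1.2]{NHM}.

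This paper shows that, as far as optimal solutions and finite optimal values are concerned, the three forms are equivalent for \emph{all} interval data (Theorem~\ref{thm:main}). We still duplicate intervals, but we add a few variables and constraints which ensure that a linear program using both copies has no optimal solution. The construction needs no bounds on the solutions and no regularity assumptions. It applies to every program in which no equation has an uncertain coefficient at a free variable. This condition cannot be omitted (Theorem~\ref{thm:no}), unless the solution may be recovered by a linear-fractional map instead of a linear one (Theorem~\ref{thm:frac}).

Section~\ref{sec:ilp} fixes the terminology, and Section~\ref{sec:transf} defines the new transformations. Their effect on the optimal solutions is determined in Section~\ref{sec:optsol} and their effect on the optimal values in Section~\ref{sec:optval}. Section~\ref{sec:concl} contains a summary and an open question.

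\section{Interval Linear Programming}\label{sec:ilp}

An \emph{interval matrix} is a set $\bint{A}=\{A:\lb{A}\le A\le\ub{A}\}$, with center $A_c=\frac12(\lb{A}+\ub{A})$ and radius $A_\Delta=\frac12(\ub{A}-\lb{A})$. The same notation is used for vectors and scalars. A coefficient is \emph{fixed} if its radius is zero, and \emph{uncertain} otherwise.

An \emph{interval linear program} (ILP) in the general form is
\begin{equation}\label{eq:gen}
\text{minimize } \bint{c}^Tx \text{ subject to } \bint{A}x=\bint{b},\ \bint{C}x\le\bint{d},\ x_j\ge0\ (j\notin F),
\end{equation}
where $F$ indexes the free variables. A \emph{scenario} is a linear program obtained by choosing a value for every coefficient. Different occurrences of the same interval are always chosen independently. The three standard types are
\begin{align}
&\text{minimize } \bint{c}^Tx \text{ subject to } \bint{A}x=\bint{b},\ x\ge0,\tag{I}\label{eq:I}\\
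&\text{minimize } \bint{c}^Tx \text{ subject to } \bint{A}x\le\bint{b},\tag{II}\label{eq:II}\\
&\text{minimize } \bint{c}^Tx \text{ subject to } \bint{A}x\le\bint{b},\ x\ge0.\tag{III}\label{eq:III}
\end{align}
We call \eqref{eq:gen} \emph{separated} if the coefficients of the free variables in the equations are all fixed. Every program of type \eqref{eq:I}, \eqref{eq:II} or \eqref{eq:III} is separated. So is every program with non-negative variables only, and every program with a fixed matrix.

For an ILP $P$, let $\Opt(P)$ be the set of \emph{optimal pairs} $(x,f)$ such that, in some scenario, $x$ is an optimal solution and $f$ is the optimal value. Its two projections are the \emph{(weakly) optimal set} $\Sol(P)$ and the set of \emph{finite optimal values}. We assign the value $\infty$ to infeasible scenarios and $-\infty$ to unbounded ones. The infimum $\lb{f}$ and the supremum $\ub{f}$ of the values of all scenarios are the \emph{best} and the \emph{worst optimal value}.

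For a real vector $u$, let $P[u]$ denote $P$ with $u^Tx$ added to the objective. An ILP $Q$ in variables $w$, together with a real matrix $\Pi$, is a \emph{reformulation} of $P$ if
\begin{equation}\label{eq:ref}
\Opt(P[u])=\{(\Pi w,f):(w,f)\in\Opt(Q[\Pi^Tu])\}\qquad\text{for all }u.
\end{equation}
The case $u=0$ says that the optimal solutions and their values are preserved under $x=\Pi w$. The other cases say that the conversion remains valid when the objective is shifted, as is true of the conversions in \cite{GHR}. A reformulation of a reformulation is again a reformulation.

\section{Transformations of Interval Linear Programs}\label{sec:transf}

Adding slack variables and writing sign restrictions as inequalities duplicate nothing. They reformulate type~\eqref{eq:III} as types~\eqref{eq:I} and~\eqref{eq:II}, respectively. The transformations below go in the opposite direction. They use an interval as a switch: for $p\ge0$, the constraint $[0,1]p\le0$ forces $p=0$ in some scenarios and is void in the others.

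\paragraph{Replacing an equation.}
Let $\bint{a}^Tx=\bint{\beta}$ be an equation in which the coefficients of the free variables are fixed. We introduce variables $p,q\ge0$ and replace the equation by
\begin{equation}\label{eq:E}
\begin{aligned}
\lb{a}^Tx&\le\ub{\beta}, &\qquad \ub{a}^Tx&\ge\lb{\beta},\\
\bint{a}^Tx-p&\le\bint{\beta}, & \bint{a}^Tx+q&\ge\bint{\beta},\\
[0,1]p+[0,1]q&\le0, & p+q&\ge1.
\end{aligned}
\end{equation}
The map $\Pi$ deletes $p$ and $q$. The first line is the Oettli--Prager description of the feasible solutions \cite{OP}. The second line is the usual splitting, and the third switches off at least one of its two halves.

\paragraph{Replacing a free variable.}
Let $t$ be a free variable of a program without equations, with all inequalities written with $\le$. Let $\bint{h}=(\bint{h}_0,\dots,\bint{h}_m)^T$ be the column of $t$, where $\bint{h}_0$ is its objective coefficient. We introduce variables $t_1,t_2,t_3,t_4,p,q\ge0$ and replace $\bint{h}t$ by
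\begin{equation}\label{eq:V1}
\bint{h}t_1-\bint{h}t_2+\ub{h}t_3-\lb{h}t_4 .
\end{equation}
We also add the term $-p$ to the objective and impose
\begin{equation}\label{eq:V2}
t_1+p\le[0,1]q,\qquad t_2+p\le[0,1]q.
\end{equation}
The map $\Pi$ sets $t=t_1-t_2+t_3-t_4$ and keeps the other original variables. The two fixed columns in \eqref{eq:V1} are those used by Rohn and Kreslov\'a \cite{RK} to characterize strong solvability of interval inequalities.

\paragraph{Selecting one of three systems.}
Given three systems of interval inequalities written with $\le$, we introduce variables $p_0,p_1,p_2,p_3\ge0$ and add $p_k$ to each right-hand side of the $k$th system. We add $-p_0$ to the objective and impose
\begin{equation}\label{eq:sel}
[0,1]p_k\le0,\quad p_0\le p_k\quad(k=1,2,3),\qquad p_k+p_l\ge1\quad(1\le k<l\le3).
\end{equation}
Consider the three coefficients chosen from $[0,1]$. If two of them are positive, the scenario is infeasible. If none is positive, any feasible solution is improved by increasing $p_0,\dots,p_3$ by $1$. If only the $k$th is positive, then $p_0=p_k=0$, so the $k$th system is imposed, the other two are void and the objective is unchanged. Thus, in the scenarios that have an optimal solution, \eqref{eq:sel} selects exactly one system, and any of the three can be selected. This device is needed only for Theorem~\ref{thm:frac}.

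\section{Optimal Solution Set under Transformations}\label{sec:optsol}

\subsection{Separated Case}\label{ssec:sep}

We begin with the program used in \cite{GHR} to show that the usual splitting of an equation fails.

\begin{example}\label{ex:1}
The optimal set of
\[
\text{minimize } -x_1 \text{ subject to } [0,1]x_1-x_2=0,\ x_2\le1,\ x_1,x_2\ge0
\]
is $[1,\infty)\times\{1\}$. The usual splitting admits the pair of constraints $x_1\le x_2$, $x_2\le0$, which makes $(0,0)$ optimal. In a feasible scenario of \eqref{eq:E}, the equation becomes either $ax_1\le x_2\le x_1$ or $0\le x_2\le ax_1$ for some $a\in[0,1]$. The first system with $a>0$ gives the optimal solution $(1/a,1)$, and all other cases are unbounded. The optimal set is therefore unchanged.
\end{example}

Theorem~\ref{thm:E} shows that this always happens. In its proof, the sign of a dual multiplier decides which half of the equation is kept. Branching on these signs was used by Rada, Hlad\'ik and Garajov\'a \cite{RHG} to test optimality of a given point with exponentially many linear systems. Here the branching is carried out by the scenarios of a single program.

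\begin{theorem}\label{thm:E}
Suppose that an equation of an ILP has fixed coefficients at all free variables. Replacing it by \eqref{eq:E} yields a reformulation.
\end{theorem}
\begin{proof}
The replacement commutes with shifting the objective, so it suffices to prove \eqref{eq:ref} for $u=0$. Fix the objective vector $c$ and the coefficients of all other constraints. Let $X$ be the polyhedron defined by these constraints and the sign restrictions. Let $G$ be the convex set of functions $g(x)=a^Tx-\beta$ with $a\in\bint{a}$, $\beta\in\bint{\beta}$. It contains $\lb{g}(x)=\lb{a}^Tx-\ub{\beta}$ and $\ub{g}(x)=\ub{a}^Tx-\lb{\beta}$. Since uncertain coefficients occur only at non-negative variables, we have $\lb{g}\le g\le\ub{g}$ on $X$ for all $g\in G$.

A scenario of \eqref{eq:E} reads
\[
\lb{g}(x)\le0\le\ub{g}(x),\quad g'(x)\le p,\quad g''(x)\ge-q,\quad \alpha_1p+\alpha_2q\le0,\quad p+q\ge1,
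\]
with $g',g''\in G$ and $\alpha\in[0,1]^2$. It is infeasible if $\alpha_1,\alpha_2>0$. Otherwise, put
\[
g^-=\begin{cases}g'&\text{if }\alpha_1>0,\\ \lb{g}&\text{if }\alpha_1=0,\end{cases}
\qquad
g^+=\begin{cases}g''&\text{if }\alpha_2>0,\\ \ub{g}&\text{if }\alpha_2=0.\end{cases}
\]
The feasible set of the scenario projects onto $Z=\{x\in X:g^-(x)\le0\le g^+(x)\}$. We have $g^-=\lb{g}$ or $g^+=\ub{g}$, so $g^-\le g^+$ holds on all of $X$. Consequently,
\begin{equation}\label{eq:union}
Z=\bigcup_{\lambda\in[0,1]}\{x\in X:\lambda g^-(x)+(1-\lambda)g^+(x)=0\}.
\end{equation}
Each set in this union is the feasible set of an original scenario. A minimizer of $c^Tx$ over $Z$ lies in one of them and minimizes $c^Tx$ over it. Hence it is optimal for the original program, with the same value.

Conversely, let $x^*$ minimize $c^Tx$ over $\{x\in X:g(x)=0\}$, where $g\in G$. By duality, there is $\mu\in\R$ such that $c^Tx+\mu g(x)\ge c^Tx^*$ on $X$. Take $g'=g''=g$, with $\alpha=(1,0)$ if $\mu\ge0$ and $\alpha=(0,1)$ if $\mu<0$. Then $x^*\in Z$ and $\mu g\le0$ on $Z$. Thus $x^*$ minimizes $c^Tx$ over $Z$.
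\end{proof}

The corresponding statement for free variables follows.

\begin{theorem}\label{thm:V}
In an ILP without equations, replacing a free variable by means of \eqref{eq:V1} and \eqref{eq:V2} yields a reformulation.
\end{theorem}
\begin{proof}
The replacement commutes with shifting the objective, so we may again take $u=0$. Denote the other variables by $x$, let $X$ be the set defined by their sign restrictions, and fix all coefficients outside the column of $t$. The original scenarios are
\begin{equation}\label{eq:Ph}
\text{minimize } g_0(x)+h_0t \text{ subject to } g_i(x)+h_it\le0\ (1\le i\le m),\ x\in X,
\end{equation}
where $h\in\bint{h}$ and $g=(g_0,\dots,g_m)^T$ is a fixed affine map.

A new scenario is given by the two copies $h',h''\in\bint{h}$ in \eqref{eq:V1} and the two coefficients $\alpha_1,\alpha_2$ in \eqref{eq:V2}. If $\alpha_1,\alpha_2>0$, it has no optimal solution, because $p$ and $q$ can be increased. Otherwise $p=0$. Since $q$ can be taken large, the only other effect of \eqref{eq:V2} is that $t_k=0$ whenever $\alpha_k=0$. Put
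\[
h^+=\begin{cases}h'&\text{if }\alpha_1>0,\\ \ub{h}&\text{if }\alpha_1=0,\end{cases}
\qquad
h^-=\begin{cases}h''&\text{if }\alpha_2>0,\\ \lb{h}&\text{if }\alpha_2=0.\end{cases}
\]
We have $h^+=\ub{h}$ or $h^-=\lb{h}$, so $h^-\le h^+$. For $t=t_1-t_2+t_3-t_4$ it follows that, entry-wise,
\[
h't_1-h''t_2+\ub{h}t_3-\lb{h}t_4\ \ge\ h^+(t_1+t_3)-h^-(t_2+t_4)\ \ge\ \max(h^+t,h^-t)=:\varphi(t).
\]
For every $t$, equality is attained by an admissible choice with at most one non-zero $t_k$. Hence the new scenario has the same optimal value as
\begin{equation}\label{eq:Pphi}
\text{minimize } g_0(x)+\varphi_0(t) \text{ subject to } g_i(x)+\varphi_i(t)\le0\ (1\le i\le m),\ x\in X,
\end{equation}
and $\Pi$ maps its optimal set onto that of \eqref{eq:Pphi}. For the same reason, \eqref{eq:Pphi} has the same value as the linear program obtained by writing $h^+t^+-h^-t^-$, with $t^+,t^-\ge0$, in place of $\varphi(t)$.

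Let $(x^*,t^*)$ be optimal for \eqref{eq:Pphi} with value $f$. If $t^*>0$, then near this point \eqref{eq:Pphi} coincides with \eqref{eq:Ph} for $h=h^+$. The point is a local, hence global, minimizer of that scenario. If $t^*<0$, use $h=h^-$. If $t^*=0$, duality for the linear program in $t^+,t^-$ gives $y\ge0$ with
\[
y_0=1,\qquad y^Tg(x)\ge f\ \text{ on }X,\qquad y^Th^-\le0\le y^Th^+.
\]
Choose a convex combination $h\in\bint{h}$ of $h^-$ and $h^+$ with $y^Th=0$. Every feasible solution of \eqref{eq:Ph} then satisfies $g_0(x)+h_0t\ge y^T(g(x)+ht)\ge f$. The point $(x^*,0)$ is feasible with value $f$, so it is optimal.

Conversely, let $(x^*,t^*)$ be optimal for \eqref{eq:Ph}. Take $h'=h''=h$, with $\alpha=(1,0)$ if $t^*\ge0$ and $\alpha=(0,1)$ otherwise. Then $\varphi(t)\ge ht$ for all $t$, with equality at $t^*$. Therefore $(x^*,t^*)$ is optimal for \eqref{eq:Pphi}, with the same value.
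\end{proof}

Combining the two transformations gives our main result.

\begin{theorem}\label{thm:main}
Let $P$ be a separated ILP with $k$ equations, $m$ inequalities and $n$ variables, $l$ of which are free. Then $P$ has a reformulation of type~\eqref{eq:III} with $m+6k+2l$ inequalities and $n+2k+5l$ variables, computable in polynomial time.

In particular, an ILP of any of the types \eqref{eq:I}, \eqref{eq:II}, \eqref{eq:III}, with an arbitrary interval matrix, has a reformulation of each of the other two types. The total number of variables, constraints and non-zero coefficients grows by at most a constant factor.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:E} to the equations one at a time. Each step turns one equation into six inequalities, adds two non-negative variables and keeps the program separated. Then apply Theorem~\ref{thm:V} to the free variables one at a time. Each step turns one variable into six and adds two inequalities. An original coefficient gives rise to at most $16$ new ones, and there are $O(k+l)$ further non-zero coefficients. Types \eqref{eq:I} and \eqref{eq:II} are obtained from type~\eqref{eq:III} as described at the beginning of Section~\ref{sec:transf}.
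\end{proof}

The auxiliary variables are needed. Deciding whether a given point belongs to the optimal set is NP-hard for type~\eqref{eq:I} and polynomial for programs without equations \cite[Theorem 1 and its proof, Corollary 1]{RHG}. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time conversion of type~\eqref{eq:I} into type~\eqref{eq:II} or~\eqref{eq:III} can therefore preserve the optimal set in the original space.

\subsection{General Case}\label{ssec:gen}

It remains to consider equations with an uncertain coefficient at a free variable. We show that Theorem~\ref{thm:main} fails already for the program
\[
P_0:\qquad \text{minimize } 0 \text{ subject to } [-1,1]x_1-x_2=0,\quad x_1,x_2\text{ free},
\]
even if size and optimal values are disregarded. The proof uses two classical results.

\begin{theorem}[\cite{GT}]\label{thm:GT}
If $\min\{c^Tw:Aw\le b,\ w\ge0\}$ has an optimal solution, then it has an optimal solution $w$, and its dual $\max\{-b^Ty:c+A^Ty\ge0,\ y\ge0\}$ has an optimal solution $y$, such that $w+(c+A^Ty)>0$ and $y+(b-Aw)>0$.
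\end{theorem}

\begin{theorem}[{\cite[Chapters 2, 6 and 7]{vdD}}]\label{thm:sa}
Let $Z\subseteq\R\times\R^N$ be defined by a first-order formula in polynomial equations and inequalities with real coefficients. If the projection of $Z$ to the first coordinate is infinite, then $Z$ contains the graph of a continuously differentiable map defined on a non-empty open interval.
\end{theorem}

\begin{theorem}\label{thm:no}
There is no separated ILP $Q$ with a matrix $\Pi$ such that
\[
\Pi\,\Sol(Q[\Pi^Tu])=\Sol(P_0[u])\qquad\text{for all }u\in\R^2.
\]
In particular, $P_0$ has no reformulation of type \eqref{eq:I}, \eqref{eq:II} or \eqref{eq:III}.
\end{theorem}
\begin{proof}
Suppose that $Q$ and $\Pi$ exist. By Theorem~\ref{thm:main}, we may assume that $Q$ is of type~\eqref{eq:III}. Let $L_a$ denote the line $x_2=ax_1$. The set $\Sol(P_0[u])$ is the union of the lines $L_a$ with $a\in[-1,1]$ and $u_1+au_2=0$. Hence
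\begin{equation}\label{eq:R}
x\in\Pi\,\Sol(Q[\Pi^Tu])\quad\Longrightarrow\quad |x_2|\le|x_1|,\quad |u_1|\le|u_2|,\quad u^Tx=0.
\end{equation}
We first show that each line $L_a$ comes from a single scenario of $Q$. We then show that \eqref{eq:R} prevents the slope from varying along a curve of such scenarios.

\smallskip
\emph{Step 1: for each $a\in[-1,1]$, the optimal set of some scenario of $Q$ is mapped onto $L_a$.}
Let $u^*=(-a,1)$. Since $(1,a)\in\Sol(P_0[u^*])$, there is a scenario $(A,b,c)$ of $Q$ whose feasible set $W$ satisfies $(1,a)\in K:=\Pi W$ and for which $(c+\Pi^Tu^*)^Tw$ is bounded below on $W$. The function
\[
\psi(x)=\min\{c^Tw:w\in W,\ \Pi w=x\}
\]
is finite on $K$, convex and polyhedral. It has a subgradient at every point of $K$ \cite[Theorem 23.10]{Roc}, so every $x\in K$ minimizes $\psi(x)+u^Tx$ for some $u$. By \eqref{eq:R}, $|x_2|\le|x_1|$ on $K$.

If $x_1$ were bounded below or above on $K$, the scenario would have an optimal solution after the shift $u=u^*+(3,0)$ or $u=u^*-(3,0)$, respectively. This contradicts $|u_1|\le|u_2|$. So $x_1$ takes all real values on the convex set $K$. Any segment in $K$ along which $x_1$ changes sign passes through the origin. Thus $K$ is a line through the origin, that is, $K=L_a$. For a non-zero $x\in L_a$, the corresponding $u$ is orthogonal to $L_a$ by \eqref{eq:R}, so $x$ minimizes $\psi$. By convexity, so does the origin.

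\smallskip
\emph{Step 2: a curve of scenarios.}
For the scenario of Step 1, let $v$ be the optimal value and take $w,y$ from Theorem~\ref{thm:GT}. Averaging $w$ with an optimal solution mapped to $-\Pi w$, we may assume that $\Pi w=0$. Let $I$ and $J$ be the supports of $y$ and $w$, and put
\[
M=\begin{pmatrix}-v&c_J^T\\-b_I&A_{IJ}\end{pmatrix},\qquad
\hat w=\begin{pmatrix}1\\w_J\end{pmatrix},\qquad
\hat y=\begin{pmatrix}1\\y_I\end{pmatrix}.
\]
The first row and column have index $0$. For $k=1,2$, let $\pi_k$ be the vector consisting of a zero followed by the entries $\Pi_{kj}$, $j\in J$. Then $M\hat w=0$, $M^T\hat y=0$ and $\pi_k^T\hat w=0$. Let $E$ consist of the position $(0,0)$ and all positions of $M$ whose coefficient lies in the interior of its interval.

We will use the following observation. Let $M'$ agree with $M$ outside $E$, and let $(M',\hat w',\hat y',\gamma')$ be sufficiently close to $(M,\hat w,\hat y,0)$ and satisfy
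\begin{equation}\label{eq:pert}
M'\hat w'=0,\qquad M'^T\hat y'+\gamma'\pi_1=0.
\end{equation}
Then $M'$ defines a scenario of $Q$, the coefficients not occurring in $M$ being unchanged. The vector $\hat w'_J/\hat w'_0$, padded with zeros, is optimal for this scenario after the shift $u=(\gamma'/\hat y'_0,\,0)$. Indeed, take the dual solution $\hat y'_I/\hat y'_0$, padded with zeros. By \eqref{eq:pert}, the primal constraints in $I$ and the dual constraints in $J$ are tight. The other constraints remain strict by continuity.

Apply this with $M'=M$, $\hat y'=\hat y$, $\gamma'=0$ and $\hat w'=\hat w+\varepsilon\xi$, where $\xi\in\ker M$. Since optimal solutions are mapped into $L_a$, we obtain
\begin{equation}\label{eq:ker}
(\pi_2-a\pi_1)^T\xi=0\qquad\text{for all }\xi\in\ker M.
\end{equation}
Further, an optimal solution $w'$ with $\Pi w'=(1,a)$ is complementary to $y$. It is therefore supported in $J$ and satisfies $(1,w'_J)\in\ker M$. These two facts give vectors $r,s$ with
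\begin{equation}\label{eq:rs}
Mr=0,\qquad \pi_1^Tr=1,\qquad M^Ts=\pi_2-a\pi_1 .
\end{equation}

There are finitely many possibilities for $(I,J,E,\operatorname{rank}M)$, so one of them occurs for infinitely many $a$. All conditions imposed on $(a,A,b,c,w,y)$ are first-order. By Theorem~\ref{thm:sa}, we can choose these data as continuously differentiable functions of $a$ on an open interval, with $I$, $J$, $E$ and the rank constant.

Fix $a$ in this interval and let $\dot M$ be the derivative of $M$ at $a$. The entries outside $E$ take only finitely many values along the curve, so $\dot M$ is supported in $E$. As the rank is constant, every $\xi\in\ker M$ extends to a differentiable curve of kernel vectors. Differentiating $M\xi=0$ and \eqref{eq:ker} gives $\dot M\xi=-M\dot\xi$ and $(\pi_2-a\pi_1)^T\dot\xi=\pi_1^T\xi$. Therefore
\begin{equation}\label{eq:der}
\eta^T\dot M\xi=0,\qquad s^T\dot M\xi=-\pi_1^T\xi\qquad\text{for all }\xi\in\ker M,\ \eta\in\ker M^T.
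\end{equation}
Finally, rescale the variables and constraints of $Q$ by positive constants, adjusting $\Pi$ accordingly, so that at the fixed $a$ both $\hat w$ and $\hat y$ are vectors of ones. We denote such vectors by $e$.

\smallskip
\emph{Step 3: perturbing the scenario.}
Let $X=\{\xi\in\ker M:\pi_1^T\xi=0\}$ and $Y=\ker M^T$, and consider the subspace
\[
N=\{(\eta_i+\xi_j)_{(i,j)\in E}:\xi\in X,\ \eta\in Y\}\subseteq\R^E.
\]
We claim that $(s_i)_{(i,j)\in E}$ and $(r_j)_{(i,j)\in E}$ belong to $N$. Identifying $\R^E$ with the matrices supported in $E$, we have to show that $s^TDe=0$ and $e^TDr=0$ for all $D\in N^\perp$. Every subspace is spanned by its non-zero vectors of inclusion-minimal support. So let $D$ be such a vector of $N^\perp$, with support $E'$.

The vector $De$ is orthogonal to $Y$, and $D^Te$ is orthogonal to $X$. Hence there are vectors $\xi,\eta$ and a scalar $\gamma$ with
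\begin{equation}\label{eq:lin}
M\xi=-De,\qquad \pi_1^T\xi=0,\qquad M^T\eta+\gamma\pi_1=-D^Te,
\end{equation}
where the middle condition is achieved by adding a multiple of $r$ to $\xi$. It follows that
\[
\sum_{(i,j)\in E'}D_{ij}(\eta_i-\xi_j)=\eta^TDe-\xi^TD^Te=-\eta^TM\xi+\xi^TM^T\eta+\gamma\pi_1^T\xi=0.
\]
By minimality, the only vectors of $N^\perp$ supported in $E'$ are the multiples of $D$. Equivalently, the restriction of $N$ to $E'$ is the whole hyperplane orthogonal to $D$. So there are $\xi^\circ\in X$ and $\eta^\circ\in Y$ with $\eta_i-\xi_j=\eta^\circ_i+\xi^\circ_j$ on $E'$. Replacing $\xi$ by $\xi+\xi^\circ$ and $\eta$ by $\eta-\eta^\circ$ preserves \eqref{eq:lin} and gives $\eta_i=\xi_j$ for all $(i,j)\in E'$.

For small $\varepsilon>0$, we can now define
\[
M'_{ij}=M_{ij}+\frac{\varepsilon D_{ij}}{1+\varepsilon\xi_j}=M_{ij}+\frac{\varepsilon D_{ij}}{1+\varepsilon\eta_i}.
\]
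The two expressions and \eqref{eq:lin} yield
\[
M'(e+\varepsilon\xi)=\varepsilon(M\xi+De)=0,\qquad
M'^T(e+\varepsilon\eta)=\varepsilon(M^T\eta+D^Te)=-\varepsilon\gamma\pi_1.
\]
This is \eqref{eq:pert}, so \eqref{eq:R} applies to
\[
x=\Bigl(0,\ \frac{\varepsilon\pi_2^T\xi}{1+\varepsilon\xi_0}\Bigr),\qquad u=\Bigl(\frac{\varepsilon\gamma}{1+\varepsilon\eta_0},\ 0\Bigr).
\]
It forces $\pi_2^T\xi=0$ and $\gamma=0$. By \eqref{eq:rs} and \eqref{eq:lin}, we get $s^TDe=-(\pi_2-a\pi_1)^T\xi=0$ and $e^TDr=-\gamma=0$. The claim is proved.

\smallskip
\emph{Step 4: the contradiction.}
By the claim, there are $\xi,\xi'\in X$ and $\eta,\eta'\in Y$ with $s_i-\eta_i=\xi_j$ and $r_j-\xi'_j=\eta'_i$ for all $(i,j)\in E$. Since $\dot M$ is supported in $E$,
\[
(s-\eta)^T\dot M(r-\xi')=\sum_{(i,j)\in E}\dot M_{ij}\,\xi_j\,\eta'_i=\eta'^T\dot M\xi .
\]
By \eqref{eq:der}, the left-hand side equals $-\pi_1^T(r-\xi')=-1$, while the right-hand side equals~$0$.
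\end{proof}

The obstruction disappears if the solution may be read off as a ratio. We homogenize the program, as in the Charnes--Cooper transformation \cite{CC}. This lets us impose the sign of a variable by a constraint $\pm x_j\ge1$. Such a constraint becomes inactive after scaling, so it creates no new optimal solutions.

\begin{theorem}\label{thm:frac}
Let $P$ be an arbitrary ILP \eqref{eq:gen} with $k$ equations, $m$ inequalities and $n$ variables. One can construct in polynomial time an ILP $Q$ of type~\eqref{eq:III} with $O(k+m+n)$ variables and constraints, and linear maps $x(w)$, $\nu(w)$, $\tau(w)$, such that $\tau\ge1$ on $\Sol(Q)$ and
\[
\Opt(P)=\Bigl\{\Bigl(\frac{x(w)}{\tau(w)},\frac{\nu(w)}{\tau(w)}\Bigr):w\in\Sol(Q)\Bigr\}.
\]
\end{theorem}
\begin{proof}
Include the sign restrictions among the inequalities $\bint{C}x\le\bint{d}$. Consider the program $H$ with free variables $x,z\in\R^n$ and $\nu,\tau\in\R$, and variables $s_0,\dots,s_k\ge0$, which minimizes $-(s_0+\dots+s_k)$ subject to
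\[
\tau\ge1,\qquad \bint{C}x\le\bint{d}\tau,\qquad \bint{c}^Tx+s_0\le\nu,\qquad [0,1]\nu\le[-1,1]\tau
\]
and to the following selections, each realized by its own copy of \eqref{eq:sel}. For every variable $x_j$, we select one of
\begin{equation}\label{eq:selx}
z_j=x_j\ge1;\qquad z_j=-x_j\ge1;\qquad z_j=0.
\end{equation}
For every equation $\bint{A}_ix=\bint{b}_i$, we select one of
\begin{equation}\label{eq:sely}
\begin{gathered}
\bint{A}_ix+s_i\le\bint{b}_i\tau;\qquad \bint{A}_ix-s_i\ge\bint{b}_i\tau;\\
s_i=0\ \text{ and }\ |(A_cx-b_c\tau)_i|\le(A_\Delta z+b_\Delta\tau)_i .
\end{gathered}
\end{equation}
The equations and the absolute value here have fixed coefficients and are written as pairs of inequalities. Thus $H$ is separated, and by Theorem~\ref{thm:main} it suffices to prove the assertion for $H$.

Only scenarios that select exactly one system in each case are relevant. In such a scenario we disregard the variables of \eqref{eq:sel}. We encode the three options in \eqref{eq:selx} by $\sigma_j=1,-1,0$, so that $z_j=\sigma_jx_j$. The feasible set is closed under multiplication by numbers greater than $1$. Hence a feasible scenario has an optimal solution if and only if $s=0$ on its entire feasible set, and then all feasible solutions are optimal.

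Let $(x,z,\nu,\tau,s)$ be optimal in a scenario containing the constraint $\alpha\nu\le\beta\tau$. We have $\alpha>0$, since otherwise $\nu$ and $s_0$ could be increased. Put $f=\beta/\alpha$. As no $s_i$ can be made positive, $c^Tx=\nu=f\tau$, and $A_ix=b_i\tau$ holds for the rows $(A_i,b_i)$ selected through the first two options of \eqref{eq:sely}. For the third option, choose $\lambda_i\in[-1,1]$ with $(A_cx-b_c\tau)_i=\lambda_i(A_\Delta z+b_\Delta\tau)_i$ and define
\begin{equation}\label{eq:row}
A_{ij}=(A_c)_{ij}-\lambda_i\sigma_j(A_\Delta)_{ij},\qquad b_i=(b_c)_i+\lambda_i(b_\Delta)_i.
\end{equation}
Then $(A,b,C,d,c)$ is a scenario of $P$ in which $x/\tau$ is feasible with value $f$.

Suppose that this scenario has a feasible solution $x'$ with $c^Tx'<f$. Put
\[
(\tilde x,\tilde\tau)=(x',1)+\bigl(1+\|x'\|_\infty\bigr)(x,\tau),\qquad \tilde z_j=\sigma_j\tilde x_j,\qquad \tilde\nu=f\tilde\tau,
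\]
and $\tilde s=(f-c^Tx',0,\dots,0)$. We have $\tilde z_j\ge1$ whenever $\sigma_j\ne0$, and $A\tilde x=b\tilde\tau$. For a row given by \eqref{eq:row}, this equation reads $(A_c\tilde x-b_c\tilde\tau)_i=\lambda_i(A_\Delta\tilde z+b_\Delta\tilde\tau)_i$, which implies the third option of \eqref{eq:sely} because $\tilde z\ge0$. So the new point is feasible in the same scenario of $H$ and has $\tilde s_0>0$, a contradiction. Therefore $(x/\tau,\nu/\tau)\in\Opt(P)$.

Conversely, let $x^*$ be optimal with value $f$ in a scenario $(A,b,C,d,c)$ of $P$. By duality, there are $y$ and $y'\ge0$ such that
\begin{equation}\label{eq:id}
(c^Tx-f\tau)+y^T(Ax-b\tau)+y'^T(Cx-d\tau)=0\qquad\text{for all }x,\tau.
\end{equation}
Use the same coefficients in $H$, together with $\alpha=1/(1+|f|)$, $\beta=\alpha f$ and $\sigma_j=\operatorname{sgn}x^*_j$. In \eqref{eq:sely}, select the first, second or third option according as $y_i>0$, $y_i<0$ or $y_i=0$. On the feasible set, the left-hand side of \eqref{eq:id} is at most $-s_0-\sum_{i\ge1}|y_i|s_i$, and $s_i=0$ whenever $y_i=0$. Thus $s=0$ on the feasible set. Moreover, $Ax^*=b$ implies $|A_cx^*-b_c|\le A_\Delta|x^*|+b_\Delta$. For large $\tau$, the point with $x=\tau x^*$, $z=\tau|x^*|$, $\nu=\tau f$ and $s=0$ is therefore feasible, and hence optimal.
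\end{proof}

\section{Optimal Values under Transformations}\label{sec:optval}

Reformulations preserve optimal pairs. Theorem~\ref{thm:main} therefore preserves the set of finite optimal values of every separated program, and in particular the worst finite optimal value studied in \cite{H18}. This removes the assumption of a fixed matrix from the conclusions of \cite[Theorems 8 and 9]{GHR}. In Theorem~\ref{thm:frac}, the finite optimal values are recovered as the ratios $\nu/\tau$.

The bounds $\lb{f}$ and $\ub{f}$ also depend on infeasible and unbounded scenarios. By \cite[Theorems 5 and 7]{GHR}, the usual splitting of an equation preserves $\lb{f}$, and that of a free variable preserves $\ub{f}$. The new transformations retain both properties.

\begin{theorem}\label{thm:range}
The transformation of Theorem~\ref{thm:E} preserves $\lb{f}$, and the transformation of Theorem~\ref{thm:V} preserves $\ub{f}$.
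\end{theorem}
\begin{proof}
We use the notation of the respective proofs. The value $\lb{f}$ is the infimum of $c^Tx$ over all $c\in\bint{c}$ and all $x$ feasible in some scenario. By \eqref{eq:union}, replacing an equation creates no new feasible $x$. None is lost, as the choice $\alpha=(0,0)$ shows. This proves the first statement.

For the second, consider an original scenario \eqref{eq:Ph}. The new scenario with $h'=h$ and $\alpha=(1,0)$ has $\varphi(t)\ge ht$, so its value is at least as large. Hence $\ub{f}$ does not decrease. By Theorem~\ref{thm:V}, every new finite value is an original one. It remains to show that an infeasible new scenario gives an infeasible original one. Setting $\alpha=(0,0)$ can only shrink the feasible set, so we may assume that \eqref{eq:Pphi} is infeasible. The Farkas lemma, applied to the linear program in $t^+,t^-$, gives $y\ge0$ with
\[
y_0=0,\qquad y^Tg(x)>0\ \text{ on }X,\qquad y^Th^-\le0\le y^Th^+.
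\]
For a convex combination $h$ of $h^-$ and $h^+$ with $y^Th=0$, the scenario \eqref{eq:Ph} is infeasible.
\end{proof}

\addtocounter{example}{-1}
\begin{example}[continued]
Both the original and the transformed program have the set of finite optimal values $(-\infty,-1]$, whereas the usual splitting adds the value $0$. The bound $\ub{f}$ changes from $-1$ to $\infty$, because \eqref{eq:E} has infeasible scenarios.
\end{example}

Known hardness results show that efficient conversions cannot be expected to keep the remaining bound.

\begin{theorem}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time conversion of type~\eqref{eq:I} into type~\eqref{eq:III} preserves $\ub{f}$, and no polynomial-time conversion of type~\eqref{eq:II} into type~\eqref{eq:III} preserves $\lb{f}$.
\end{theorem}
\begin{proof}
For type~\eqref{eq:III}, monotonicity shows that $\lb{f}$ and $\ub{f}$ are the values of the scenarios $(\lb{A},\ub{b},\lb{c})$ and $(\ub{A},\lb{b},\ub{c})$, so both are computable in polynomial time. For type~\eqref{eq:I}, computing $\ub{f}$ is NP-hard \cite{RohnB}. For type~\eqref{eq:II}, we have $\lb{f}<\infty$ exactly if some scenario of $\bint{A}x\le\bint{b}$ is feasible, and deciding this is NP-hard \cite{RohnA}.
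\end{proof}

\section{Conclusion}\label{sec:concl}

The three standard forms of interval linear programs describe the same optimal sets, up to linear images, and the same sets of finite optimal values. This was known for a fixed constraint matrix. We proved it for arbitrary interval data, by explicit transformations of linear size. Problems such as deciding whether some scenario has an optimal solution, bounding a linear function over the optimal set, or finding the extreme finite optimal values therefore need to be studied for one form only.

Uncertain coefficients of free variables in equations behave differently. One such coefficient can rule out any reformulation in a standard form, although the optimal pairs can always be recovered from a standard form by one division. Our impossibility proof uses the requirement that a reformulation remain valid under shifts of the objective. We leave open whether the optimal set of every single program \eqref{eq:gen} is a linear image of the optimal set of some program of type~\eqref{eq:III} tailored to its objective.

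\end{document}
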